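# Choosing the Permutation Group in Linear Model Testing: Inapproximability, a Dimension Threshold, and Limits of Power Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Grouped PALMRT tests the coefficient $b$ in the fixed-design model $Y=Z\beta+bX+\epsilon$. Its Type I error guarantee holds for every permutation group, so the group can be tuned for power. We show how far efficient tuning can go in the worst case over designs. Let $\alpha<1/2$ be the nominal level, let $K=\lceil 1/\alpha\rceil$, and count ties against rejection. For every $\gamma>1/K$, on designs with $p\le\gamma n$ nuisance covariates, it is NP-hard to tell whether some group nearly attains the power of the $z$-test under Gaussian noise or no group can reject at all. Conversely, let $K^*$ be the least power of two not below $K$. For every $\gamma<1/K^*$ and large $n$, a deterministic polynomial-time algorithm finds a group whose design-dependent separation is within a constant factor of the optimum. The threshold is therefore exact when $K$ is a power of two. Finally, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no approximation scheme exists for any $\gamma>0$. Under the same assumption, there are designs on which the surrogate objective used for group selection can be made zero, yet no efficient method can always improve appreciably on random permutations.

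## 1 Introduction

Permutation tests give finite-sample inference on a regression coefficient without a parametric model for the noise. We consider the fixed-design model

$$Y=Z\beta+bX+\epsilon,\tag{1}$$

with $Z\in\mathbb R^{n\times p}$ and $X,Y\in\mathbb R^n$, and test $H_0:b=0$ against $b>0$. Validity rests on one condition.

**Assumption 1** (Exchangeable noise). Permuting the coordinates of $\epsilon$ does not change its law.

The cyclic permutation test (CPT) of Lei and Bickel (2021) has level $\alpha$ under Assumption 1, but generally needs $n$ of order $p/\alpha$. The residual permutation test of Wen et al. (2025) and the permutation-augmented test (PALMRT) of Guan (2024) allow $p<n/2$. They project out both $Z$ and a permuted copy of $Z$, and this projection can also remove the signal. Li, Zhou and Zhang (2026), henceforth LZZ, therefore propose to choose the permutations from the design, subject to the following constraint.

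**Assumption 2** (Group permutation). The permutations form a subgroup $G\le S_n$, chosen without looking at $Y$.

LZZ bound the Type I error by $2\alpha$ for every such group. They formulate power as the maximization of a geometric separation over groups, replace the separation by a surrogate, and give an algorithm that is no worse than random permutations on the surrogate, up to error terms. They leave the design of provably optimal groups open. This raises three questions. (i) Can an efficient algorithm find a powerful group whenever one exists? (ii) If not, for which $p/n$ is a guarantee possible on every design? (iii) Can "no worse than random" be strengthened to "better whenever possible"?

First, we answer (i) negatively once $p/n$ may exceed $1/\lceil1/\alpha\rceil$ by a constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm can always find a group with a nonempty rejection region, even when promised that some group is nearly as powerful as the $z$-test (Theorem 1 and Corollary 1).

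Second, we show that this threshold is exact when $\lceil1/\alpha\rceil$ is a power of two, and correct within a factor of two otherwise. The matching algorithm retains a constant fraction of the optimal separation, with no condition on leverages or on the distribution of the design (Theorem 2). The block groups used in earlier work can have zero power already when $p$ is about $2\sqrt n$ (Proposition 1).

Finally, we answer (iii) negatively for the surrogate under the same complexity assumption, already for a binary $X$ and arbitrarily small $p/n$. The same designs show that the constant in Theorem 2 cannot be brought arbitrarily close to one (Theorem 3).

Section 2 recalls the test and its objectives. Section 3 establishes the threshold, Section 4 treats small $p/n$, and Section 5 concludes. Related work and complete proofs are in the supplementary material.

**Notation.** For $\pi\in S_n$, let $P_\pi e_i=e_{\pi(i)}$ and $M_\pi=P_\pi M$. We write $H^M$ for the projection onto the column space of $M$, and put

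$$v=(I-H^Z)X,\qquad s_X=\min_{a,\beta}\|X-a\mathbf 1-Z\beta\|^2 .$$

Throughout, $\alpha\in(0,1/2)$ is fixed, $K=\lceil1/\alpha\rceil$, and $K^*$ is the least power of two with $K^*\ge K$. The standard normal distribution function is $\Phi$, and $\Phi(z_\alpha)=1-\alpha$. In computational statements, designs are rational and groups are specified by generators.

## 2 Preliminaries

### 2.1 PALMRT with group permutation

For a permutation $\pi$, define

$$w_\pi=(I-H^{ZZ_\pi})(X-X_\pi),\qquad \Delta_\pi=w_\pi^TX .$$

Then $w_\pi^TY=b\Delta_\pi+w_\pi^T\epsilon$. The test in equation (2) of LZZ rejects when

$$\phi_G=\frac1{|G|}\sum_{\pi\in G}\mathbb 1\{w_\pi^TY\le0\}\le\alpha .\tag{2}$$

We call $\pi$ **blind** if $w_\pi=0$. A blind permutation contributes to $\phi_G$ whatever the response is.

Our benchmark is the one-sided $z$-test. Under $\epsilon\sim N(0,I)$ its power is $\Phi(b\|v\|-z_\alpha)$.

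### 2.2 The optimization problems

Let $\operatorname{Sep}_\alpha(G)$ be the $(\lfloor\alpha|G|\rfloor+1)$-th smallest value of $\Delta_\pi$ over $\pi\in G$. The objective $\lambda_1(X,Z,G,\alpha)$ of LZZ equals $\|X\|^2-\operatorname{Sep}_\alpha(G)$, so their problem (7) maximizes this separation. Their algorithm works with the surrogate

$$f(\pi)=\tfrac12v_\pi^Tv+\|H^{Z_\pi}v\|^2,\qquad
\lambda_2(G,\alpha)=\inf\big\{\lambda:\ |\{\pi\in G:f(\pi)\ge\lambda\}|\le\alpha|G|\big\},$$

which is to be minimized. LZZ use the quantile levels $\alpha/2$ and $\alpha/4$. Since $\alpha$ is arbitrary here, our statements about the objectives apply at those levels by substitution.

**Lemma 1.** For every design, the following hold.

(a) Both $w_\pi$ and $P_\pi^Tw_\pi$ are orthogonal to $Z$, and
$$\|w_\pi\|^2=X^T(w_\pi-P_\pi^Tw_\pi)=\Delta_\pi+\Delta_{\pi^{-1}} .$$

(b) In any group $G$, at least a fraction $1-2\alpha$ of the elements satisfy $\|w_\pi\|^2\ge2\operatorname{Sep}_\alpha(G)$. Moreover, $\operatorname{Sep}_\alpha(G)\le2s_X$.

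(c) If $\pi$ is a product of disjoint transpositions and $z_i^T$ is row $i$ of $Z$, then
$$\Delta_\pi=\min_\beta\sum_{\{i,j\}\text{ swapped by }\pi}\big(X_i-X_j-(z_i-z_j)^T\beta\big)^2 .$$

## 3 A dimension threshold for group selection

### 3.1 Block groups can lose all power

A **block group** consists of all permutations that preserve each block of a partition of the rows. Examples are $S_n$, every output of Algorithm 1 of LZZ, and the fixed-row groups of Wang et al. (2025). The following example shows why larger classes are needed, and introduces the mechanism behind our lower bound.

**Proposition 1.** Suppose $2\sqrt n\le p+1\le n/K$. There is a design on which test (2) never rejects for any block group, while a cyclic group of order $K$ has $\operatorname{Sep}_\alpha=\|v\|^2>0$.

In this design the signal lives on a set $A$ of $p+1$ rows, and $\pi$ is blind as soon as $A$ and $\pi A$ share two rows. A good group must move $A$ almost entirely off itself. When $|A|/n$ exceeds $1/K$ by a constant, there is no room for $K$ nearly disjoint copies of $A$. One must then find a smaller set of rows that carries the signal, and this is the computationally hard step.

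### 3.2 Inapproximability above the threshold

**Theorem 1.** Fix a rational $\gamma\in(1/K,1/2)$ and $\eta\in(0,1)$. Among designs with $p\le\gamma n$ and $\|v\|\ge(1-\eta)\|X\|>0$, it is NP-hard to distinguish the following cases.

- **(Yes)** Some cyclic group $G$ has $\operatorname{Sep}_\alpha(G)\ge(1-\eta)\|v\|^2$ and, under $\epsilon\sim N(0,I)$,
$$\mathbb P(\phi_G\le\alpha)\ge\Phi(b\|v\|-z_\alpha)-\eta\quad\text{for all }b\ge0\text{ and all }\beta .$$
- **(No)** In every group $G\le S_n$, at least a fraction $1/(K-1)>\alpha$ of the elements are blind. Hence $\operatorname{Sep}_\alpha(G)\le0$, and $\phi_G>\alpha$ for every $Y$.

**Corollary 1.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, with probability at least $2/3$ on every Yes design, a group with positive separation or a nonempty rejection region. In particular, the optimal separation cannot be approximated within any positive factor, even one depending on $n$.

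*Proof sketch.* We encode a system of linear equations in $Z^\perp$, repeating each equation on many rows with distinct prime multipliers. If the system is almost satisfiable, $Z^\perp$ contains a sparse vector close to $X$, and a cyclic group moves its support through unused rows. If the system is far from satisfiable, unique factorization makes every permutation with large overlap blind. A covering argument shows that every group contains many such permutations. The full proof is in Section B.3.

**Remark.** Guan (2024) and the statistic $\phi'$ of LZZ give ties weight one half. For $\phi'$ and $\alpha<1/4$, the same proof applies with $K=\lceil1/(2\alpha)\rceil$, because the blind fraction in the No case then exceeds $2\alpha$.

### 3.3 Algorithm design below the threshold

We use groups in which every element other than the identity is an involution. By Lemma 1(c), each $\Delta_\pi$ is then a residual sum of squares of row differences, and discarding pairs can only decrease it. It is enough to find one informative block of rows and match it well with each of the other blocks.

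> **Algorithm 1: Construction of the permutation group**
>
> **Input:** $(X,Z)$ and $K^*=2^k$, with $m=\lfloor n/K^*\rfloor\ge p+2$.
>
> 1. Drop columns of $Z$ until $(\mathbf 1,Z)$ has independent columns, keeping the span of $(\mathbf 1,Z)$.
> 2. Start with all rows. Among the current rows of leverage below one, delete the one whose removal least reduces the residual sum of squares of $X$ on $(\mathbf 1,Z)$. Repeat until a set $T_0$ of $m$ rows remains. Label them $(0,1),\dots,(0,m)$.
> 3. From the other rows, choose arbitrary disjoint sets $T_a$ of size $m$, for $a\in\mathbb F_2^k\setminus\{0\}$.
> 4. Match each $T_a$ with $T_0$ using Lemma 6. Label the partner of $(0,i)$ by $(a,i)$.
> 5. Return the group of maps $(a,i)\mapsto(a+g,i)$, $g\in\mathbb F_2^k$, with unlabelled rows fixed.

**Theorem 2.** For every design with $n\ge K^*(p+2)$, Algorithm 1 runs in deterministic polynomial time and returns a group $G$ of order $K^*$ such that

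$$\Delta_\pi\ge c\,s_X\quad\text{for all }\pi\in G\setminus\{\mathrm{id}\},\qquad c=\frac{(m-p-1)^2}{(m-1)(n-p-1)} .$$

Consequently,
$$\operatorname{Sep}_\alpha(G)\ge\frac c2\max_{G'\le S_n}\operatorname{Sep}_\alpha(G').$$
If $b>0$, $s_X>0$, and the errors are centered and uncorrelated with variance $\sigma^2$, then

$$\mathbb P(\phi_G>\alpha)\le\frac{2(K^*-1)\sigma^2}{c\,b^2s_X}.$$

**Remark.** If $p\le\gamma n$ with $\gamma<1/K^*$, then $c\ge(1-K^*\gamma)^2/K^*-o(1)$. The test then detects coefficients of the order of the least-squares standard error $\sigma/\sqrt{s_X}$, uniformly over designs. At $\alpha=2^{-k}$ with $k\ge2$, Theorems 1 and 2 meet. A constant-factor approximation exists for every $\gamma<\alpha$, and no approximation exists for any $\gamma>\alpha$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 4 Comparison with random permutations

The designs of Theorem 1 exploit exact collinearity. The next result concerns designs that are mostly an ordinary one-way fixed-effects layout, with clusters of size $L$.

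**Theorem 3.** There is an absolute constant $L_0$ with the following property. Fix an integer $L\ge L_0$ and $\eta\in(0,1)$. Consider designs such that

- $X$ is a nonzero binary vector orthogonal to $Z$;
- $|p/n-1/L|\le\eta$, and all but $\eta n$ rows have leverage $1/L$ in $Z$;
- uniformly random permutations achieve $\lambda_2(S_n,\alpha)\le(1/L+\eta)\|v\|^2$.

Among these designs, it is NP-hard to distinguish the following cases.

- **(Yes)** A cyclic group $G$ of order $K$ has $\lambda_2(G,\alpha)=0$ and $\operatorname{Sep}_\alpha(G)=\|v\|^2$.
- **(No)** Every group $G$ has $\lambda_2(G,\alpha)\ge\|v\|^2/L$ and $\operatorname{Sep}_\alpha(G)\le\big(1-\frac1{2L}\big)\|v\|^2$.

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns a group that beats either No bound with probability at least $2/3$ on every Yes design.

*Proof sketch.* A useful permutation must carry $X$ to another binary vector that is nearly orthogonal to $Z$. On the fixed-effects rows, every binary vector loses at least a fraction $1/L$ of its squared norm. A small set of remaining rows allows zero loss, but only to vectors encoding a perfect three-dimensional matching. See Section D.

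**Remark.** Since $\eta$ is arbitrary, the value $\|v\|^2/L$ is essentially that of random permutations. A guarantee of being no worse than random on the surrogate, as in Proposition 3 of LZZ, therefore cannot be improved by a fixed fraction of $\|v\|^2$ across these designs, even when the optimum is zero.

## 5 Conclusion

The freedom to choose the group can be worth all of the power of grouped PALMRT, but in the worst case it can be used efficiently only when $p/n$ is at most about $\alpha$. In that range a constant fraction of the optimal separation is attainable, and near-optimality is still hard.

Several questions remain. When $\lceil1/\alpha\rceil$ is not a power of two, our bounds do not meet: for $\alpha=0.05$ they leave $p/n\in[1/32,1/20]$ undecided. We have not determined the best approximation constant below the threshold. Finally, the lower bounds are worst-case statements about this test. They do not preclude better group selection for particular random designs, or other tests on the same designs.

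---

# Supplementary material

Section A discusses related work. Section B proves Lemma 1, Proposition 1, Theorem 1 and Corollary 1. Section C proves Theorem 2, and Section D proves Theorem 3.

## A Literature review

### A.1 Choosing permutations for power

Koning and Hemerik (2024) and Koning (2024) showed that a well-chosen subgroup can outperform random transformations. Kim and Kim (2026) give conditions under which restricted permutation distributions attain optimal power.

In regression, Lei and Bickel (2021) search over row orderings for CPT with a genetic algorithm. Wang et al. (2025) identified collinearity with the augmented design as a cause of trivial power for PALMRT, and address it by greedily fixing rows. Our blind permutations are an instance of their phenomenon. The optimization problems studied here are due to LZZ. We know of no earlier hardness result for these problems, nor of an approximation guarantee relative to the best group.

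### A.2 Sources of the techniques

Our reductions start from the gap theorems of Guruswami and Raghavendra (2009) and Petrank (1994).

The algorithm adapts several known tools. Lemma 4 is a version of greedy row removal (de Hoog and Mattheij, 2007; Avron and Boutsidis, 2013). Lemma 5 is a variant of the quadrature formulas of Marcus et al. (2015), proved by the exterior-power method of Hall et al. (2018). Evaluating conditional expectations through a multivariate determinant follows Cohen (2016). The ratio of expected determinants in Lemma 6 comes from proportional volume sampling (Nikolov et al., 2019).

## B Proofs of the lower bound

### B.1 Proof of Lemma 1

Write $P=P_\pi$ and $\Pi=I-H^{ZZ_\pi}$.

(a) The vector $w_\pi$ is orthogonal to $Z$ and $PZ$, which gives the first claim. It is a projection of $X-PX$, so $\|w_\pi\|^2=w_\pi^T(X-PX)$. The projection associated with $\pi^{-1}$ is $P^T\Pi P$. Hence $w_{\pi^{-1}}=-P^Tw_\pi$, and the identity follows.

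(b) The set $\{\pi:\Delta_\pi\ge\operatorname{Sep}_\alpha(G)\}$ contains at least a fraction $1-\alpha$ of $G$. It therefore meets its set of inverses in at least a fraction $1-2\alpha>0$ of $G$, and (a) gives the first claim. For all $a$ and $\beta$ we have $w_\pi=\Pi(I-P)(X-a\mathbf 1-Z\beta)$. Thus $\|w_\pi\|^2\le4s_X$, which gives the second.

(c) Here $P=P^T=P^{-1}$. The span of $(Z,PZ)$ is the orthogonal sum of the spans of $(I+P)Z$ and $(I-P)Z$, and $(I-P)X$ is orthogonal to the first summand. By (a),
$$2\Delta_\pi=\|w_\pi\|^2=\min_\beta\|(I-P)(X-Z\beta)\|^2 .$$
Each transposition contributes twice to the last norm. ∎

### B.2 Proof of Proposition 1

Let $A=\{1,\dots,p+1\}$. Put $X_i=q_i$ on $A$, where the $q_i$ are distinct primes, and $X_i=0$ elsewhere. Let the columns of $Z$ be a basis of the vectors supported on $A$ and orthogonal to $X$. Then $v=X$, and a vector is orthogonal to $Z$ exactly when its restriction to $A$ is a multiple of $X$.

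Suppose $\pi$ is not blind. By Lemma 1(a), $w_\pi$ and $P_\pi^Tw_\pi$ agree on $A$ with $xX$ and $x'X$, for scalars $x\ne x'$. If $i$ and $\pi(i)$ both lie in $A$, then $x'q_i=xq_{\pi(i)}$. Both scalars are then nonzero, and $q_i/q_{\pi(i)}=x/x'\ne1$. A ratio of distinct primes determines both primes, so $|A\cap\pi A|\le1$.

Now let $\pi$ be uniform in a block group whose $j$-th block has $n_j$ rows, $a_j$ of them in $A$. Then $|A\cap\pi A|$ is a sum of independent hypergeometric variables. Its mean is
$$\mu=\sum_ja_j^2/n_j\ge|A|^2/n\ge4,$$
and its variance is at most $\mu$. By Chebyshev's inequality, it is at most one with probability at most $\mu/(\mu-1)^2\le4/9$. So $\phi_G\ge5/9>\alpha$ for every $Y$.

Finally, let $P$ have order $K$ and cycle $A$ through $K$ disjoint sets of rows. Every $P^jX$ is orthogonal to $Z$. For $j\ne0$, this gives $w_{P^j}=X-P^jX$ and $\Delta_{P^j}=\|X\|^2$. The identity has share $1/K\le\alpha$, so $\operatorname{Sep}_\alpha=\|v\|^2$. ∎

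### B.3 Proof of Theorem 1

We use the following theorem.

**Fact 1** (Guruswami and Raghavendra, 2009). For every small $\delta>0$, given a system of linear equations with integer coefficients, it is NP-hard to distinguish between:

(i) some assignment satisfies at least a fraction $1-\delta$ of the equations;

(ii) no real assignment satisfies more than a fraction $\delta$.

**Constants.** Choose $\theta\in(0,\eta)$ so that

$$\Phi\big((1-\theta)h-z_\alpha-2\theta\big)-2\theta\ge\Phi(h-z_\alpha)-\eta\quad\text{for all }h\ge0 .\tag{3}$$

This is possible because the left side tends to $\Phi(h-z_\alpha)$ uniformly in $h\ge0$ as $\theta\to0$.

By the law of large numbers, we can choose $J\ge K$ with the following property: with probability at least $1-\theta$, at most $\alpha J-1$ of $J-1$ independent standard normals exceed $z_\alpha+\theta$. Put
$$\kappa=\frac{K-1/\gamma}{K^2}\in(0,1),\qquad\delta=\min\Big\{\frac\kappa3,\frac1{2J}\Big\}.$$

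Take an instance of Fact 1 with $M$ equations in $r$ variables. By repeating all equations equally often, we may assume $M\ge3/\delta$ and $M^2\ge4J/\theta^3$. In particular, $2/M\le\theta$.

**The design.** Homogenize the equations into linear forms $\ell_1,\dots,\ell_M$ in $x=(x_0,x_1,\dots,x_r)$, so that the system reads $\ell_e(x)=0$ with $x_0=1$. Call $x$ *bounded* if $x_0=1$ and $|\ell_e(x)|\le R$ for all $e$. By Cramer's rule, we can compute a positive integer $R$ of polynomial bit length such that $(1,0,\dots,0)$ is bounded and every consistent subsystem has a bounded solution.

Let $A$ be the union of disjoint sets of rows $A_0,A_1,\dots,A_M$, each of size $M^2$. Let $n=\lceil|A|/\gamma\rceil$. Assign the first $M^3$ primes $q_i$ to the rows $i\in A\setminus A_0$, one to each row, and put $\tau=1/(R\sum_iq_i)$. Define $u(x)\in\mathbb R^n$ by

$$u(x)_i=\begin{cases}x_0,&i\in A_0,\\ \tau q_i\,\ell_e(x),&i\in A_e,\ e\ge1,\\ 0,&i\notin A.\end{cases}$$

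Let $\mathcal C$ be the space of vectors that agree on $A$ with some $u(x)$. Take $Z$ to be a rational basis of $\mathcal C^\perp$, and take $X$ to be the indicator of $A_0$.

This design is computable in polynomial time. It has $p\le|A|\le\gamma n$, $Z^\perp=\mathcal C$ and $\|X\|=M$. For every bounded $x$,

$$\|u(x)-X\|\le1 .\tag{4}$$

Since $v$ is the projection of $X$ onto $\mathcal C$, we get $(1-\eta)M\le M-1\le\|v\|\le M$.

**Case (i) gives a Yes design.** Let $x^*$ be bounded and satisfy at least $(1-\delta)M$ equations. Put $u^*=u(x^*)$. Its support $S$ contains $A_0$ and has size
$$|S|\le M^2+\delta M^3\le2\delta M^3\le|A|/J .$$
At least $|A|$ rows lie outside $A$. We can therefore choose $P$ of order $J$ that cycles $S$ through $J-1$ disjoint sets outside $A$ and back. Let $G$ be the group generated by $P$.

Every $P^ju^*$ lies in $\mathcal C$, because it either equals $u^*$ or vanishes on $A$. Hence $u^*-P^ju^*$ is orthogonal to both $Z$ and $P^jZ$. By (4), this vector is within distance $2$ of $X-P^jX$. The projection $w_{P^j}$ is at least as close, so for $1\le j<J$,

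$$w_{P^j}=X-P^jX+r_j,\qquad\|r_j\|\le2 .$$

It follows that $\Delta_{P^j}\ge M^2-2M\ge(1-\theta)M^2$. Since $1/J\le\alpha$, the separation bound holds.

For the power bound, let $h=b\|v\|$ and $N_j=(P^jX)^T\epsilon/M$. The vectors $P^jX$ have disjoint supports, so $N_0,\dots,N_{J-1}$ are independent standard normals. We have
$$w_{P^j}^TY/M\ge(1-\theta)h+N_0-N_j+r_j^T\epsilon/M .$$
By Chebyshev's inequality, all the last terms are at least $-\theta$, except with probability at most $4J/(\theta M)^2\le\theta$. Except with a further probability $\theta$, at most $\alpha J-1$ of $N_1,\dots,N_{J-1}$ exceed $z_\alpha+\theta$. Outside these two events, the inequality $N_0+(1-\theta)h>z_\alpha+2\theta$ implies $\phi_G\le\alpha$. Now apply (3).

**Case (ii) gives a No design.** This follows from the next two lemmas.

**Lemma 2.** In case (ii), every permutation with $|A\cap\pi A|>\kappa|A|$ is blind.

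*Proof.* By homogeneity, any $y$ with $y_0\ne0$ satisfies $\ell_e(y)=0$ for at most $\delta M$ indices $e$.

Suppose $w_\pi\ne0$. By Lemma 1(a), $w_\pi$ and $P_\pi^Tw_\pi$ agree on $A$ with some $u(x)$ and $u(x')$, and
$$M^2(x_0-x_0')=\|w_\pi\|^2\ne0 .$$
There are $|A\cap\pi A|$ rows $i$ such that both $i$ and $\pi(i)$ lie in $A$. Each satisfies

$$u(x')_i=u(x)_{\pi(i)} .\tag{5}$$

At most $2M^2$ of these rows have $i\in A_0$ or $\pi(i)\in A_0$. We split the others into three classes.

1. *Both sides of (5) vanish.* One of $x_0,x_0'$ is nonzero. The corresponding vector $u(x)$ or $u(x')$ vanishes on at most $\delta M^3$ rows of $A$. So this class has at most $\delta M^3$ members.

2. *$\pi(i)=i$.* If $i\in A_e$, then (5) gives $\ell_e(x-x')=0$. Since $x_0-x_0'\ne0$, this class also has at most $\delta M^3$ members.

3. *$\pi(i)\ne i$ and both sides are nonzero.* If $i\in A_e$ and $\pi(i)\in A_{e'}$, then $q_i/q_{\pi(i)}=\ell_{e'}(x)/\ell_e(x')$. A ratio of distinct primes determines both primes. Each pair $(e,e')$ therefore accounts for at most one row, and the class has at most $M^2$ members.

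In total, $|A\cap\pi A|\le3M^2+2\delta M^3\le3\delta M^3\le\kappa|A|$. ∎

**Lemma 3.** In every group $G\le S_n$, the set $\mathcal B=\{\pi\in G:|A\cap\pi A|>\kappa|A|\}$ has size at least $|G|/(K-1)$.

*Proof.* For any $\pi_1,\dots,\pi_K\in G$, Bonferroni's inequality gives
$$\sum_{i<j}|\pi_iA\cap\pi_jA|\ge K|A|-n\ge K^2\kappa|A|-1>\binom K2\kappa|A| .$$
The last step uses $\kappa|A|\ge3\delta M^3\ge1$. Hence $\pi_i^{-1}\pi_j\in\mathcal B$ for some $i\ne j$.

Take a maximal list of elements of $G$ containing no such pair. It has at most $K-1$ members. The set $\mathcal B$ contains the identity and is closed under inversion. By maximality, the translates $\pi_i\mathcal B$ by members of the list cover $G$. ∎

Together, the lemmas show that at least a fraction $1/(K-1)$ of any group is blind. This fraction exceeds $\alpha$ because $K-1<1/\alpha$. Theorem 1 follows. ∎

### B.4 Proof of Corollary 1

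A group with positive separation or a nonempty rejection region has blind fraction at most $\alpha$. On a No design, every group has blind fraction at least $1/(K-1)$. These two constants differ.

Uniform elements of a permutation group can be sampled in polynomial time from its generators (Furst et al., 1980), and $w_\pi=0$ can be tested by exact linear algebra. We can therefore run the proposed algorithm a constant number of times and estimate the blind fraction of each output by sampling. This distinguishes the two cases of Theorem 1 with bounded error, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## C Correctness of Algorithm 1

By Lemma 1(c), the value $\Delta_\pi$ of an involution depends on $Z$ only through the span of $(\mathbf 1,Z)$. The constant $c$ is decreasing in $p$. We may therefore assume that $(\mathbf 1,Z)$ has full column rank.

For a matrix $D$, let $\operatorname{RSS}(D)$ be the squared distance from its last column to the span of its other columns.

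### C.1 Selecting the base block

**Lemma 4.** On the rows $T_0$ chosen in Step 2, $(\mathbf 1,Z)$ has full column rank, and the residual sum of squares of $X$ on $(\mathbf 1,Z)$ is at least $\frac{m-p-1}{n-p-1}s_X$.

*Proof.* Suppose $t>m$ rows remain, with residuals $\hat e_i$ and leverages $h_i$. Deleting a row with $h_i<1$ preserves the rank and lowers the residual sum of squares by $\hat e_i^2/(1-h_i)$. Since $\sum_i(1-h_i)=t-p-1$, the smallest such decrease is at most $\sum_i\hat e_i^2/(t-p-1)$. The step thus retains at least a fraction $(t-p-2)/(t-p-1)$. Multiply over $t=m+1,\dots,n$. ∎

### C.2 An expected determinant

**Lemma 5.** Let $B,T\in\mathbb R^{(N+1)\times d}$ have centered columns, let $F$ be a positive semidefinite $d\times d$ matrix, and let $Q$ be a uniformly random permutation matrix. Then

$$\mathbb E\det\big(F+(B-QT)^T(B-QT)\big)=\sum_{i+j\le N}\omega_{ij}\,[x^iy^j]\det\big(F+xB^TB+yT^TT\big),$$

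where $\omega_{ij}=\binom{N-i}{j}\big/\binom Nj$ and $[x^iy^j]$ extracts a coefficient.

*Proof.* Let $V=\mathbf 1^\perp$, of dimension $N$, and write $F=R^TR$ with $R$ square. Let $r_k,b_k,t_k$ be the columns of $R,B,T$. The vector $\Xi=\bigwedge_{k=1}^d(r_k,b_k,t_k)$ has orthogonal components
$$\xi_{ij}\in\Lambda^{d-i-j}\mathbb R^d\otimes\Lambda^iV\otimes\Lambda^jV .$$
A Gram determinant is the squared norm of the wedge product of the columns. Scaling $B$ by $\sqrt x$ and $T$ by $\sqrt y$ therefore gives
$$\|\xi_{ij}\|^2=[x^iy^j]\det(F+xB^TB+yT^TT).$$

Fix an orthonormal basis of $V$, and let $e_I$, $|I|=j$, be the induced basis of $\Lambda^jV$. Write $\xi_{ij}=\sum_{|I|=j}\zeta_{iI}\otimes e_I$. The determinant on the left of the lemma is the squared norm of the image of $\Xi$ under the map induced by $(r,b,t)\mapsto(r,b-Qt)$. This image is
$$\sum_j(-1)^j\sum_{|I|=|I'|=j}\langle Qe_I,e_{I'}\rangle\sum_i\zeta_{iI}\wedge e_{I'} .$$

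The representations $\Lambda^jV$ of $S_{N+1}$, for $0\le j\le N$, are absolutely irreducible and pairwise non-isomorphic (Fulton and Harris, 1991, Proposition 3.12 and Exercise 4.6). By Schur orthogonality, the functions $Q\mapsto\langle Qe_I,e_{I'}\rangle$ are mutually orthogonal, with mean square $1/\binom Nj$. For fixed $I$ and $I'$, terms with different $i$ have different degrees in $V$ and are also orthogonal. The expectation is thus
$$\sum_{i,j}\binom Nj^{-1}\sum_{|I|=|I'|=j}\|\zeta_{iI}\wedge e_{I'}\|^2 .$$
Each $i$-subset of the basis is disjoint from $\binom{N-i}j$ of the $j$-subsets. Hence $\sum_{I'}\|\zeta_{iI}\wedge e_{I'}\|^2=\binom{N-i}j\|\zeta_{iI}\|^2$, which completes the proof. ∎

### C.3 Matching two blocks

**Lemma 6.** Let $B,T\in\mathbb R^{m\times(p+1)}$ have centered columns, with $m\ge p+2$. Suppose the first $p$ columns of $B$ are independent. Then there is a permutation matrix $Q$, computable in deterministic polynomial time for rational input, such that

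$$\operatorname{RSS}(B-QT)\ge\frac{m-p-1}{m-1}\operatorname{RSS}(B).$$

*Proof.* Put $N=m-1$ and $s=\operatorname{RSS}(B)$. A superscript "$-$" denotes the leading $p\times p$ block of a matrix, with determinant $1$ if $p=0$. Let $\Gamma=(B-QT)^T(B-QT)$, and define
$$d_1(Q)=\det\Gamma,\qquad d_0(Q)=\det\Gamma^- .$$
Then $d_1(Q)=d_0(Q)\operatorname{RSS}(B-QT)$.

*Comparing expectations.* Let $U=B^TB$ and $W=T^TT$. Since $s$ is the Schur complement of $U^-$ in $U$, the matrix $U_0=U-se_{p+1}e_{p+1}^T$ is positive semidefinite. Expanding in the last diagonal entry gives
$$\det(xU+yW)=\det(xU_0+yW)+sx\det(xU^-+yW^-).$$
By the Cauchy–Binet formula, all three determinants have nonnegative coefficients. For $i+j=p$,
$$\frac{\omega_{i+1,j}}{\omega_{ij}}=\frac{N-p}{N-i}\ge\frac{N-p}N .$$
Applying Lemma 5 with $F=0$, in dimensions $p+1$ and $p$, we obtain

$$\mathbb E\,d_1\ge s\,\frac{N-p}N\,\mathbb E\,d_0,\qquad\mathbb E\,d_0\ge\det U^->0 .\tag{6}$$

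*Choosing $Q$.* Assign partners to the rows of $B$ one at a time. At each step, consider the choices for which the conditional expectation of $d_0$ is positive. Among them, take one that maximizes the ratio of the conditional expectations of $d_1$ and $d_0$.

Each current expectation is the average of the next ones, and $d_0=0$ implies $d_1=0$. So the ratio never decreases. At the end it equals $\operatorname{RSS}(B-QT)$, and (6) gives the bound.

*Running time.* After a partial assignment, suppose $t\ge1$ rows of each matrix remain. Let their means be $\bar b$ and $\bar t$, and their centered versions be $B'$ and $T'$. Then
$$\Gamma=F+(B'-Q'T')^T(B'-Q'T'),$$
where $Q'$ is uniform and $F$ is the Gram matrix of the assigned row differences plus $t(\bar b-\bar t)(\bar b-\bar t)^T$. Lemma 5 expresses both conditional expectations through coefficients of bivariate determinants of degree at most $p+1$. These are computed exactly by interpolation, and only $O(m^2)$ expectations are needed. ∎

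### C.4 Proof of Theorem 2

Let $B$ and $T$ be the restrictions of $(Z,X)$ to $T_0$ and $T_g$, each with its columns centered. By Lemma 4, the hypothesis of Lemma 6 holds and
$$\operatorname{RSS}(B)\ge\frac{m-p-1}{n-p-1}\,s_X .$$

For $g\ne0$, the corresponding element $\pi\in G$ is an involution that swaps $(0,i)$ with $(g,i)$ for every $i$. In Lemma 1(c), discard all other pairs and allow an intercept in the regression of the remaining differences. Both operations can only lower the minimum. Hence
$$\Delta_\pi\ge\operatorname{RSS}(B-QT)\ge c\,s_X .$$
The identity has share $1/K^*\le\alpha$, so $\operatorname{Sep}_\alpha(G)\ge c\,s_X$. Lemma 1(b) gives the approximation ratio.

The test rejects whenever $w_\pi^TY>0$ for all $\pi\ne\mathrm{id}$. Since $\|w_\pi\|^2=2\Delta_\pi$, Chebyshev's inequality gives
$$\mathbb P(w_\pi^TY\le0)\le\frac{2\sigma^2}{b^2\Delta_\pi}.$$
A union bound completes the proof. ∎

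## D Proof of Theorem 3

We use the following gap theorem.

**Fact 2** (Petrank, 1994; in this form, Ostrovsky and Rosenbaum, 2014, Theorem 2.2). There is an absolute constant $\delta\in(0,1)$ such that the following is NP-hard. Given a family $\mathcal T$ of triples on $3s$ points, with each point in at most three triples, distinguish between:

(i) $\mathcal T$ contains $s$ disjoint triples;

(ii) every disjoint subfamily of $\mathcal T$ has at most $(1-\delta)s$ triples.

Put $L_0=\lceil9/\delta\rceil$. Let $D$ be the point-by-triple incidence matrix, and let $\widetilde D$ be $D$ with its columns centered. All row and column sums of $D$ are at most three, so $\|\widetilde D\|_{\rm op}\le3$. Let $H_{\mathcal T}$ be the projection onto the row space of $\widetilde D$.

**Lemma 7.** In case (ii), every $x\in\{0,1\}^{\mathcal T}$ with $k\le s$ ones satisfies $\|H_{\mathcal T}x\|^2\ge k/L_0$.

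*Proof.* The vector $y=Dx$ has nonnegative integer entries with mean $k/s$. Therefore
$$\|\widetilde Dx\|^2=\sum_iy_i(y_i-1)+3k(1-k/s),$$
and both terms are nonnegative.

If $k\le(1-\delta/2)s$, the second term is at least $\delta k$. Otherwise, note that deleting at most $(y_i-1)_+$ selected triples at each point leaves a disjoint family. Hence
$$\sum_iy_i(y_i-1)\ge2\sum_i(y_i-1)_+\ge2\big(k-(1-\delta)s\big)\ge\delta s\ge\delta k .$$
In both cases, $\|H_{\mathcal T}x\|^2\ge\|\widetilde Dx\|^2/9\ge\delta k/9$. ∎

**The design.** The matrix $Z$ is block diagonal, with three kinds of row blocks:

- a set $S_0$ of $s$ rows on which $Z$ vanishes;
- $K-1$ copies of the index set $\mathcal T$, each carrying a basis of the row space of $\widetilde D$ as columns;
- clusters of $L$ rows, each carrying its indicator as a column.

Let $X$ be the indicator of $S_0$, so that $v=X$ and $\|v\|^2=s$. The first two kinds of blocks contain $n_0\le3Ks$ rows. Take enough clusters that $n_0/n\le\alpha\eta/2$, with $n=O(s)$. The conditions on $p/n$ and on the leverages then hold.

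For a permutation $\pi$, let $x=P_\pi^TX$. This is a binary vector with $s$ ones, and

$$f(\pi)=\tfrac12x^TX+\|H^Zx\|^2 .\tag{7}$$

A cluster $C$ containing $k_C$ ones of $x$ contributes $k_C^2/L$ to (7).

**Random permutations.** Each of the other blocks contributes at most its number of ones. Therefore $f(\pi)\le s/L+E(\pi)$, where
$$E(\pi)=\#\{\text{ones of }x\text{ outside the clusters}\}+\frac1L\sum_Ck_C(k_C-1)\ge0 .$$
For uniform $\pi\in S_n$,
$$\mathbb E\,E(\pi)\le\frac{sn_0}n+\frac{s(s-1)}{n-1}\le\frac{2sn_0}n\le\alpha\eta s .$$
Markov's inequality gives $\lambda_2(S_n,\alpha)\le(1/L+\eta)s$.

**Case (i) gives a Yes design.** Let $S_j$ be the $s$ rows of a perfect matching in the $j$-th copy of $\mathcal T$. Its indicator is annihilated by $\widetilde D$, and so is orthogonal to $Z$. Let $P$ have order $K$ and cycle $S_0,S_1,\dots,S_{K-1}$.

All the vectors $P^jX$ are orthogonal to $Z$ and to one another. For $j\ne0$, it follows that $f(P^j)=0$, $w_{P^j}=X-P^jX$ and $\Delta_{P^j}=s$. The identity has share $1/K\le\alpha$, so $\lambda_2=0$ and $\operatorname{Sep}_\alpha=s$.

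**Case (ii) gives a No design.** Let $x$ be any binary vector with $s$ ones, $k$ of them in $S_0$. Apply Lemma 7 on each copy of $\mathcal T$, and use $k_C^2\ge k_C$ on each cluster. This gives
$$\|H^Zx\|^2\ge(s-k)/L .$$
Taking $x=P_\pi^TX$ in (7), we obtain for every $\pi$

$$f(\pi)\ge\frac k2+\frac{s-k}L\ge\frac sL .\tag{8}$$

Taking $x=P_\pi X$ and using $H^ZX=0$, we obtain for every $\pi$

$$\|w_\pi\|^2\le\|(I-H^Z)(X-x)\|^2=2(s-k)-\|H^Zx\|^2\le\Big(2-\frac1L\Big)s .\tag{9}$$

Inequality (8) bounds $\lambda_2$ for every group. Inequality (9) and Lemma 1(b) bound $\operatorname{Sep}_\alpha$.

**Finding a better group.** If a group beats either No bound, then at least a fraction $1-2\alpha$ of its elements violate (8) or (9). Such an element can be found by sampling and checked by exact linear algebra, and it certifies case (i). An algorithm of the kind excluded in Theorem 3 would therefore solve the problem of Fact 2 in randomized polynomial time. ∎
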